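\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Bad}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\def\va{\bm{a}} \def\vb{\bm{b}} \def\ve{\bm{e}} \def\vg{\bm{g}}
\def\vh{\bm{h}} \def\vp{\bm{p}} \def\vq{\bm{q}} \def\vs{\bm{s}}
\def\vu{\bm{u}} \def\vv{\bm{v}} \def\vw{\bm{w}} \def\vx{\bm{x}}
\def\vy{\bm{y}} \def\vz{\bm{z}} \def\vzero{\bm{0}}
\def\mPhi{\bm{\Phi}} \def\mU{\bm{\Upsilon}} \def\mI{\bm{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Recovery Guarantees for Sub-Gaussian Corrupted Sensing}
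\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Liu showed that three convex programs stably separate a structured signal from a structured corruption under sub-Gaussian measurements. Their proof rests on a matrix deviation inequality and, through it, on the majorizing measure theorem. We give a short proof of all three guarantees, and of that inequality, from first principles and with explicit constants. The worst error direction is approximated by projecting noisy copies of it onto the set of admissible directions. A shift of the Gaussian noise turns these projections into a random walk independent of the sensing matrix, and Jensen's inequality finishes the argument.
\end{abstract}

\section{Introduction}

In corrupted sensing one observes
\begin{equation}\label{model}
\vy=\mPhi\vx^\star+\vv^\star+\vz
\end{equation}
and wishes to recover both a signal $\vx^\star\in\R^n$ and a corruption $\vv^\star\in\R^m$ despite the noise $\vz$. The matrix $\mPhi\in\R^{m\times n}$ is known. Throughout, its rows $\mPhi_i$ are independent and centered, with
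\begin{equation}\label{rows}
\|\mPhi_i\|_{\psi_2}\le K/\sqrt m,\qquad \E\mPhi_i^T\mPhi_i=\mI_n/m .
\end{equation}

The structures of the two unknowns are encoded by norms $f$ and $g$. If $\nm{\vz}\le\delta$ and one of $g(\vv^\star)$, $f(\vx^\star)$ is known, one can solve a constrained program,
\begin{align}
&\min_{\vx,\vv} f(\vx)\quad\text{s.t.}\quad g(\vv)\le g(\vv^\star),\quad \nm{\vy-\mPhi\vx-\vv}\le\delta,\label{P1a}\\
&\min_{\vx,\vv} g(\vv)\quad\text{s.t.}\quad f(\vx)\le f(\vx^\star),\quad \nm{\vy-\mPhi\vx-\vv}\le\delta.\label{P1b}
\end{align}
With less information, one fixes $\lambda>0$ or $\tau_1,\tau_2>0$ and solves the partially or the fully penalized program,
\begin{align}
&\min_{\vx,\vv} f(\vx)+\lambda g(\vv)\quad\text{s.t.}\quad \nm{\vy-\mPhi\vx-\vv}\le\delta,\label{P2}\\
&\min_{\vx,\vv} \tfrac12\nm{\vy-\mPhi\vx-\vv}^2+\tau_1f(\vx)+\tau_2g(\vv).\label{P3}
\end{align}

Following work on random orthogonal \cite{MT} and Gaussian \cite{FM} matrices, Chen and Liu proved recovery guarantees for all these programs under \eqref{rows} \cite[Theorems 1--3]{CL}. Their common core is an extended matrix deviation inequality, proved in \cite{CLlong} by the method of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}. That method shows that a deviation process has sub-Gaussian increments and then invokes Talagrand's comparison theorem in its high-probability form. The latter combines the majorizing measure theorem \cite{Tal} with a generic chaining tail bound \cite{Dirksen}.

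We prove the same three theorems without quoting any of these results. The simplification has three parts.
\begin{itemize}
\item[(1)] The comparison theorem is replaced by a direct argument (Lemma~\ref{lem:walk}). Its tools are a telescoping sum, a translation in a Gaussian integral, and Jensen's inequality.
\item[(2)] The same computation gives the failure probability, so no separate tail or concentration theorem is needed.
\item[(3)] Clipping the norm at $1/2$ reduces the increment estimate to one moment generating function bound (Lemmas~\ref{lem:mgf} and~\ref{lem:inc}). The event that the norm is small needs no separate treatment.
\end{itemize}

Several new proofs of the comparison theorem have appeared recently, and ours borrows from them. J.~Liu \cite{Liu} and van Handel \cite{vH} reduce it by tensorization to the Dudley--Fernique theorem. (The short note \cite{ST} strengthens the comparison theorem but takes it as an input.) Pathak and Zhivotovskiy \cite[Theorem 2.2]{PZ1} and Zadik \cite[Proposition 2.3]{Zadik} write the Gaussian width as an integrated least squares risk; Step~1 of Lemma~\ref{lem:walk} is a one-sided dyadic form of their identity.

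The closest work is that of Khribch and Ch\'erief-Abdellatif \cite{KC}. They too observe the maximizer in Gaussian noise of decreasing size. They work with posterior means, Bayes risk and mutual information, and obtain comparisons of expectations that are more general than ours and have better constants. They also mention a 2026 note of Zhivotovskiy based on projection integrals and testing, which we have not seen. What we add is the observation that the nearest-point estimates themselves form a suitable chain, and that one explicit shift decouples this chain from the process. Priors, posteriors and the calculus of mutual information then become unnecessary. Paying an entropy cost for each link of a chain goes back to \cite{AB,AAV}, recentering an observation at a coarser approximation appears in \cite[Eq.~(14)]{PZ2}, and conditioning on the bad event is Marton's device \cite{Marton}. The deterministic steps of Section~\ref{sec:main} are those of \cite{CL}.

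\section{Preliminaries}

We write $\partial f(\vx)$ for the subdifferential of $f$ at $\vx$, $f^*$ for the dual norm, and $\alpha_f=\sup_{\vu\ne\vzero}f(\vu)/\nm{\vu}$; likewise for $g$. Put $N=n+m$. For a nonempty bounded set $\TT\subset\R^N$ and a standard Gaussian vector $\vg$, the \emph{Gaussian width} and \emph{Gaussian complexity} are
\[
\omega(\TT)=\E\sup_{\vu\in\TT}\ip{\vg}{\vu},\qquad
\gamma(\TT)=\E\sup_{\vu\in\TT}|\ip{\vg}{\vu}| .
\]
Thus $\omega(\TT)\le\gamma(\TT)$, and $\gamma(\TT)\ge\sqrt{2/\pi}$ if $\TT$ contains a unit vector. We set $\gamma(\emptyset)=0$.

The \emph{sub-Gaussian norm} of a random variable is $\|\xi\|_{\psi_2}=\inf\{\kappa>0:\E e^{\xi^2/\kappa^2}\le2\}$. For a random vector it is the supremum of these norms over the marginals in unit directions. By Jensen's inequality, \eqref{rows} implies $e^{1/K^2}\le2$, so $K\ge1$.

We need two textbook scalar bounds (cf.\ \cite[Chapter 2]{Ver}):
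\begin{align}
\E\xi=0,\ \ \|\xi\|_{\psi_2}\le\kappa\quad&\Longrightarrow\quad \E e^{s\xi}\le e^{\kappa^2s^2}&&\text{for } s\in\R,\label{F1}\\
\E e^{|\zeta|/\kappa}\le1+\eta\quad&\Longrightarrow\quad \E e^{s(\zeta-\E\zeta)}\le e^{\eta\kappa^2s^2}&&\text{for } |s|\le1/\kappa.\label{F2}
\end{align}
To check them, scale to $\kappa=1$. In \eqref{F1}, the inequality $e^x\le x+e^{x^2}$ gives the bound $2^{s^2}$ for $|s|\le1$, and $2s\xi\le s^2+\xi^2$ gives the bound $\sqrt2\,e^{s^2/2}$ for $|s|>1$. In \eqref{F2}, the power series gives $e^{s\zeta}\le1+s\zeta+s^2(e^{|\zeta|}-1)$; take expectations and use $1+x\le e^x$.

\section{Extended Matrix Deviation Inequality}\label{sec:dev}

Let $\mU=[\mPhi,\ \mI_m]$, so that $\mU(\va,\vb)=\mPhi\va+\vb$. This section proves the following form of \cite[Proposition 1]{CL}, in which the constants are explicit.

\begin{proposition}\label{prop:dev}
For every nonempty $\TT\subset\Sph^{N-1}$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
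\[
\sqrt m\,\sup_{\vu\in\TT}\big|\nm{\mU\vu}-1\big|\le40K^2\,[\,8\gamma(\TT)+t\,].
\]
\end{proposition}

\subsection{Uniform Bounds via a Projected Random Walk}

\begin{lemma}\label{lem:walk}
Let $\TT$ be a nonempty finite subset of the unit ball of $\R^N$. Let $X=(X_{\vu})_{\vu\in\TT\cup\{\vzero\}}$ be a random process with $X_{\vzero}=0$ and
\begin{equation}\label{inc}
\E e^{\theta(X_{\vu}-X_{\vw})}\le2e^{\theta^2\nm{\vu-\vw}^2}
\qquad\text{for all }\theta\ge0\text{ and all }\vu,\vw .
\end{equation}
Then $\Prob\{\max_{\vu\in\TT}X_{\vu}>32\,\omega(\TT)+5t\}\le2e^{-t^2}$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $\bar\vu$ maximize $X$ over $\TT$, and let $\Pi$ send each point of $\R^N$ to a nearest point of $\TT$. In both cases ties are broken by a fixed ordering of $\TT$. Take independent standard Gaussian vectors $\vg_0,\vg_1,\dots$, independent of $X$, and set
\[
r_k=2^kt,\qquad \vw_{-1}=\vzero,\qquad \vw_k=\Pi(\bar\vu+\vg_k/r_k)\quad(k\ge0).
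\]

\emph{Step 1: the width controls the errors $\bar\vu-\vw_k$.}
For fixed $\vu\in\TT$ and $r>0$, let
\[
H(r)=\E\max_{\vw\in\TT}\Big[\ip{\vg}{\vw}-\frac r2\nm{\vu-\vw}^2\Big].
\]
Then $0\le H(r)\le\omega(\TT)$, the lower bound coming from $\vw=\vu$. Completing the square shows that $\vw=\Pi(\vu+\vg/r)$ attains the maximum. Using this same point in $H(r/2)$ gives
\[
\frac r4\,\E\nm{\vu-\Pi(\vu+\vg/r)}^2\le H(r/2)-H(r).
\]
The right side telescopes over $r=r_0,r_1,\dots$. Conditioning on $X$ and taking $\vu=\bar\vu$, we get
\begin{equation}\label{errors}
\sum_{k\ge0}r_k\E\big[\nm{\bar\vu-\vw_k}^2\,\big|\,X\big]\le4\,\omega(\TT).
\end{equation}
Since $\TT$ is finite, it follows that almost surely $\vw_k=\bar\vu$ for all large $k$.

\emph{Step 2: a shift makes the $\vw_k$ independent of $X$.}
Put $\vh_j=r_j(\bar\vu-\vw_{j-1})$ and $\tilde\vg_j=\vg_j+\vh_j$. Then
\begin{equation}\label{walk}
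\vw_j=\Pi(\vw_{j-1}+\tilde\vg_j/r_j),
\end{equation}
a recursion in which $\bar\vu$ does not appear. Let $\varphi$ be the standard Gaussian density, and define
\[
L_k=\prod_{j=0}^k\frac{\varphi(\tilde\vg_j)}{\varphi(\vg_j)}
=\exp\Big(-\sum_{j=0}^k\big[\ip{\vg_j}{\vh_j}+\tfrac12\nm{\vh_j}^2\big]\Big).
\]
Given $X$, the shift $\vh_j$ depends only on $\vg_0,\dots,\vg_{j-1}$. Translating the integration variables $\vg_k,\vg_{k-1},\dots,\vg_0$, in this order, therefore gives
\[
\E\big[L_kF(X,\tilde\vg_0,\dots,\tilde\vg_k)\big]=\E F(X,\vg_0,\dots,\vg_k)
\]
for every measurable $F\ge0$. (This is the discrete Cameron--Martin--Girsanov formula.) So under the probability measure $L_k\,d\Prob$, the process $X$ keeps its law and is independent of $\tilde\vg_0,\dots,\tilde\vg_k$. By \eqref{walk} it is also independent of $(\vw_{k-1},\vw_k)$. Applying \eqref{inc} with $\theta=r_k$, conditionally on this pair, yields
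\begin{equation}\label{link}
\E\Big[L_k\exp\Big(r_k(X_{\vw_k}-X_{\vw_{k-1}})-r_k^2\nm{\vw_k-\vw_{k-1}}^2\Big)\Big]\le2 .
\end{equation}

\emph{Step 3: Jensen's inequality on the bad event.}
Suppose that $\Bad=\{X_{\bar\vu}>32\,\omega(\TT)+5t\}$ has probability greater than $2e^{-t^2}$. Write $\E_{\Bad}$ for expectation conditional on $\Bad$, and let $d_k=\E_{\Bad}\nm{\bar\vu-\vw_k}^2$. Because $\Bad$ depends only on $X$, we have $\E_{\Bad}\ip{\vg_j}{\vh_j}=0$, and \eqref{errors} gives $S:=\sum_{k\ge0}r_kd_k\le4\,\omega(\TT)$.

With $\E_{\Bad}$ in place of $\E$, the left side of \eqref{link} is at most $2/\Prob(\Bad)\le e^{t^2}$. Apply Jensen's inequality, divide by $r_k$, and use $\E_{\Bad}\nm{\vw_k-\vw_{k-1}}^2\le2(d_k+d_{k-1})$:
\[
\E_{\Bad}[X_{\vw_k}-X_{\vw_{k-1}}]\le\frac{t^2}{r_k}+2r_k(d_k+d_{k-1})+\frac1{2r_k}\sum_{j=0}^kr_j^2d_{j-1}.
\]
Now sum over $k\ge0$. The left side telescopes to $\E_{\Bad}X_{\bar\vu}$ by dominated convergence, as $\max_{\vu}|X_{\vu}|$ is integrable by \eqref{inc}. On the right, $\sum_{k\ge j}1/r_k=2/r_j$, and $\sum_{k\ge0}r_kd_{k-1}\le t+2S$ because $d_{-1}\le1$. Hence
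\[
\E_{\Bad}X_{\bar\vu}\le2t+2S+3\sum_{k\ge0}r_kd_{k-1}\le8S+5t\le32\,\omega(\TT)+5t,
\]
which contradicts the definition of $\Bad$.
\end{proof}

\subsection{Increments via Clipping}

It remains to verify \eqref{inc} for a process that controls $|\nm{\mU\vu}-1|$. Put
\[
\ell=\frac{\sqrt m}{2K^2},\qquad B(\vp,\vq)=\ip{\mU\vp}{\mU\vq}-\ip{\vp}{\vq}.
\]

\begin{lemma}\label{lem:mgf}
If $\nm{\vp},\nm{\vq}\le1$ and $|\theta|\le\ell$, then $\E e^{\theta\ell B(\vp,\vq)}\le e^{\theta^2}$.
\end{lemma}

\begin{proof}
Write $\vp=(\va,\vb)$, $\vq=(\va',\vb')$ and $\zeta_i=\ip{\mPhi_i}{\va}\ip{\mPhi_i}{\va'}$. By \eqref{rows}, $B(\vp,\vq)=B_1+B_2$, where
\[
B_1=\sum_{i=1}^m(\zeta_i-\E\zeta_i),\qquad B_2=\sum_{i=1}^m\ip{\mPhi_i}{b_i'\va+b_i\va'} .
\]
From $2|\zeta_i|\le\ip{\mPhi_i}{\va}^2+\ip{\mPhi_i}{\va'}^2$ we get $\E e^{m|\zeta_i|/K^2}\le2$. Also
$\sum_i\nm{b_i'\va+b_i\va'}^2\le(\nm{\vb'}\nm{\va}+\nm{\vb}\nm{\va'})^2\le1$.
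The rows are independent, so \eqref{F2} and \eqref{F1} give
\begin{equation}\label{two}
\E e^{sB_1}\le e^{K^4s^2/m}\quad(|s|\le m/K^2),\qquad \E e^{sB_2}\le e^{K^2s^2/m}\quad(s\in\R).
\end{equation}
As $K\ge1$, the value $s=2\theta\ell$ is admissible and makes both bounds at most $e^{\theta^2}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

For $x\ge0$ let $\rho(x)=|\max(x,\tfrac12)-1|$. Then, for $x,y\ge0$,
\begin{equation}\label{rho}
\rho(x)\le|x-1|\le2\rho(x),\qquad|\rho(x)-\rho(y)|\le\min\{|x-y|,\ |x^2-y^2|\}.
\end{equation}
The last bound holds because $s\mapsto\max(\sqrt s,\tfrac12)$ is $1$-Lipschitz. The next proof splits into the same two regimes as in \cite{LMPV}.

\begin{lemma}\label{lem:inc}
The process defined by $X_{\vzero}=0$ and $X_{\vu}=\frac\ell2\,\rho(\nm{\mU\vu})$ for $\vu\in\Sph^{N-1}$ satisfies \eqref{inc}.
\end{lemma}

\begin{proof}
For $\vu\ne\vw$, set $d=\nm{\vu-\vw}$, $\vp=(\vu+\vw)/2$, $\vq=(\vu-\vw)/d$ and $D=|X_{\vu}-X_{\vw}|/d$. We claim that
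\begin{equation}\label{D}
D\le\ell\,|B(\vp,\vq)|,\qquad D^2\le\frac{\ell^2}4\big(1+\nm{\mU\vq}^2\big)=\frac{\ell^2}2+\frac{\ell^2}4B(\vq,\vq).
\end{equation}
If $\vu$ and $\vw$ are unit vectors, then $\ip{\vp}{\vq}=0$, so $\nm{\mU\vu}^2-\nm{\mU\vw}^2=2d\,B(\vp,\vq)$. Also $|\nm{\mU\vu}-\nm{\mU\vw}|\le d\,\nm{\mU\vq}$, and \eqref{D} follows from \eqref{rho}. Otherwise we may assume $\vw=\vzero$. Then $d=1$ and $\vq=2\vp=\vu$, and \eqref{D} follows from $\rho(x)\le|x-1|\le\min\{|x^2-1|,\sqrt{1+x^2}\}$.

For $0\le\theta\le\ell$, the first bound in \eqref{D} and Lemma~\ref{lem:mgf} at $\pm\theta$ give $\E e^{\theta D}\le2e^{\theta^2}$. For $\theta>\ell$, we use $\theta D\le\theta^2/4+D^2$, the second bound in \eqref{D}, and Lemma~\ref{lem:mgf} at $\ell/4$:
\[
\E e^{\theta D}\le\exp\Big(\frac{\theta^2}4+\frac{\ell^2}2+\frac{\ell^2}{16}\Big)\le e^{\theta^2}.
\]
Replacing $\theta$ by $\theta d$ gives \eqref{inc}.
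\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Apply Lemma~\ref{lem:walk}, with $t+1$ in place of $t$, to the process of Lemma~\ref{lem:inc} on an increasing sequence of finite sets whose union is a dense subset of $\TT$. The process is continuous on the sphere. Hence, outside an event of probability at most $2e^{-(t+1)^2}\le e^{-t^2}$,
\[
\sup_{\vu\in\TT}X_{\vu}\le32\,\omega(\TT)+5+5t\le40\,\gamma(\TT)+5t,
\]
where we used $\gamma(\TT)\ge\sqrt{2/\pi}>5/8$. Finally, $\sqrt m\,|\nm{\mU\vu}-1|\le8K^2X_{\vu}$ by \eqref{rho}.
\end{proof}

\section{Main Results}\label{sec:main}

We now deduce Theorems 1--3 of \cite{CL}, with the unspecified absolute constant there equal to $360$. Each program has a deterministic cone $\CC_j\subset\R^N$, defined below. Write $\gamma_j=\gamma(\CC_j\cap\Sph^{N-1})$. For $\epsilon>0$, the condition on the number of measurements is
\begin{equation}\label{sample}
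\sqrt m\ge360K^2\gamma_j+\epsilon .
\end{equation}
Under \eqref{sample}, Proposition~\ref{prop:dev} with $t=\gamma_j$ shows, by homogeneity, that with probability at least $1-e^{-\gamma_j^2}$,
\begin{equation}\label{lower}
\nm{\mU\ve}\ge\frac{\epsilon}{\sqrt m}\,\nm{\ve}\qquad\text{for all }\ve\in\CC_j .
\end{equation}
(This is trivial if $\CC_j=\{\vzero\}$.) The event \eqref{lower} depends only on $\mPhi$, so each conclusion below holds simultaneously for all admissible noise vectors and all solutions.

For a solution $(\hat\vx,\hat\vv)$, let $\ve=(\va,\vb)=(\hat\vx-\vx^\star,\hat\vv-\vv^\star)$ be its error. Its residual is $\vy-\mPhi\hat\vx-\hat\vv=\vz-\mU\ve$. Put $\mathcal D=\partial f(\vx^\star)\times\partial g(\vv^\star)$. By the definition of the subdifferential,
\begin{equation}\label{subgrad}
\ip{\va}{\vu}\le f(\hat\vx)-f(\vx^\star),\qquad\ip{\vb}{\vs}\le g(\hat\vv)-g(\vv^\star)\qquad\text{for all }(\vu,\vs)\in\mathcal D .
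\end{equation}

\subsection{Recovery via Constrained Optimization}

The cone for \eqref{P1a} and \eqref{P1b} is
\[
\CC_1=\{(\va,\vb):\ip{\va}{\vu}\le0\text{ and }\ip{\vb}{\vs}\le0\ \text{ for all }(\vu,\vs)\in\mathcal D\}.
\]

\begin{theorem}[Constrained Recovery]\label{thm1}
Let $\nm{\vz}\le\delta$, and let \eqref{sample} hold with $j=1$. With probability at least $1-e^{-\gamma_1^2}$, every solution of \eqref{P1a} or \eqref{P1b} satisfies
\begin{equation}\label{bound}
\sqrt{\nm{\hat\vx-\vx^\star}^2+\nm{\hat\vv-\vv^\star}^2}\le\frac{2\delta\sqrt m}{\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
The pair $(\vx^\star,\vv^\star)$ is feasible, so in either program $f(\hat\vx)\le f(\vx^\star)$ and $g(\hat\vv)\le g(\vv^\star)$. By \eqref{subgrad}, $\ve\in\CC_1$. Moreover $\nm{\mU\ve}\le\nm{\vz-\mU\ve}+\nm{\vz}\le2\delta$, so \eqref{lower} gives \eqref{bound}.
\end{proof}

\subsection{Recovery via Partially Penalized Optimization}

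The cone for \eqref{P2} is
\[
\CC_2=\{(\va,\vb):\ip{\va}{\vu}+\lambda\ip{\vb}{\vs}\le0\ \text{ for all }(\vu,\vs)\in\mathcal D\}.
\]

\begin{theorem}[Partially Penalized Recovery]\label{thm2}
Let $\nm{\vz}\le\delta$, and let \eqref{sample} hold with $j=2$. With probability at least $1-e^{-\gamma_2^2}$, every solution of \eqref{P2} satisfies \eqref{bound}.
\end{theorem}

\begin{proof}
Here $f(\hat\vx)+\lambda g(\hat\vv)\le f(\vx^\star)+\lambda g(\vv^\star)$, so $\ve\in\CC_2$ by \eqref{subgrad}. Again $\nm{\mU\ve}\le2\delta$, and \eqref{lower} applies.
\end{proof}

\subsection{Recovery via Fully Penalized Optimization}

Fix $\beta>1$ and let $R(\va,\vb)=\tau_1f(\va)+\tau_2g(\vb)$, which is a norm on $\R^N$. The cone for \eqref{P3} is
\[
\CC_3=\{(\va,\vb):\tau_1\ip{\va}{\vu}+\tau_2\ip{\vb}{\vs}\le R(\va,\vb)/\beta\ \text{ for all }(\vu,\vs)\in\mathcal D\}.
\]
We do not need it to be convex. The hypothesis on the noise is the one in \cite{CL}.

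\begin{assumption}\label{ass}
$\tau_1\ge\beta f^*(\mPhi^T\vz)$ and $\tau_2\ge\beta g^*(\vz)$.
\end{assumption}

\begin{theorem}[Fully Penalized Recovery]\label{thm3}
Let \eqref{sample} hold with $j=3$. With probability at least $1-e^{-\gamma_3^2}$, whenever Assumption~\ref{ass} holds, every solution of \eqref{P3} satisfies
\[
\sqrt{\nm{\hat\vx-\vx^\star}^2+\nm{\hat\vv-\vv^\star}^2}\le2m\cdot\frac{\beta+1}{\beta}\cdot\frac{\tau_1\alpha_f+\tau_2\alpha_g}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Compare the objective at $(\hat\vx,\hat\vv)$ and at $(\vx^\star,\vv^\star)$, and expand $\nm{\vz-\mU\ve}^2$. This gives
\[
\tfrac12\nm{\mU\ve}^2+R(\hat\vx,\hat\vv)-R(\vx^\star,\vv^\star)\le\ip{\vz}{\mU\ve}\le f^*(\mPhi^T\vz)f(\va)+g^*(\vz)g(\vb)\le R(\ve)/\beta .
\]
Dropping the first term and using \eqref{subgrad} shows that $\ve\in\CC_3$. By the triangle inequality, $R(\vx^\star,\vv^\star)-R(\hat\vx,\hat\vv)\le R(\ve)$. So on the event \eqref{lower},
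\[
\frac{\epsilon^2}{2m}\nm{\ve}^2\le\tfrac12\nm{\mU\ve}^2\le\frac{\beta+1}{\beta}R(\ve)\le\frac{\beta+1}{\beta}(\tau_1\alpha_f+\tau_2\alpha_g)\nm{\ve},
\]
which gives the stated bound.
\end{proof}

The following remarks are not needed for the theorems.

\begin{remark}[Using the theorems]
The estimates of $\gamma_j$ in \cite[Lemmas 1--3]{CL} do not involve $\mPhi$ and can be inserted into \eqref{sample} as before. The majorizing measure theorem is used again in \cite[Lemma 4]{CL} to choose $\tau_1$, and Lemma~\ref{lem:walk} replaces it there too. Indeed, for fixed $\vz\ne\vzero$, the process $\sqrt m\,\ip{\mPhi\vu}{\vz}/(K\nm{\vz})$ satisfies \eqref{inc} by \eqref{F1}. Let $\mathbb B_f$ be the unit ball of $f$ and $r_f$ its Euclidean radius. Rescaling and finite approximation give
\[
f^*(\mPhi^T\vz)\le\frac{K\nm{\vz}}{\sqrt m}\,[\,32\,\omega(\mathbb B_f)+5t\,r_f\,]
\]
with probability at least $1-2e^{-t^2}$.
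\end{remark}

\begin{remark}[Dependence on $K$]
The proof also yields the order $K\sqrt{\log K}$ that Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} obtained without corruption. Let $\Lambda=1+2\log K\le K^2$. Treating $x\le2$ and $x>2$ separately shows that $e^x-1\le4x+K^{-4}e^{\Lambda x}$ for $x\ge0$. In Lemma~\ref{lem:mgf} we have $\E|\zeta_i|\le1/m$. Taking $x=|\zeta_i|/\kappa$ with $\kappa=K^2\Lambda/m$, we see that \eqref{F2} applies with $\eta=6/(K^2\Lambda)$. The first bound in \eqref{two} becomes $e^{6K^2\Lambda s^2/m}$ for $|s|\le m/(K^2\Lambda)$, so Lemma~\ref{lem:mgf} holds with $\ell=\sqrt m/(5K\sqrt\Lambda)$. The rest of the argument is unchanged, and $360K^2$ in \eqref{sample} may be replaced by $900K\sqrt{1+2\log K}$.
\end{remark}

\section{Conclusion}

The three recovery theorems of Chen and Liu follow from two scalar exponential bounds and one Gaussian change of variables. The Gaussian width enters only through the telescoping sum \eqref{errors}. That sum bounds both the step lengths of the projected walk and the cost of steering the walk toward the worst direction. We have not optimized the constants, and the argument does not locate the phase transitions of these programs.

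\end{document}
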